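# Neural Surrogate Policies for Logged Bandit Feedback: Error Reduction via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse Propensity Scoring (IPS) becomes more accurate when the true logging policy is replaced by a maximum likelihood fit. This is a theorem for regular parametric models. In practice the surrogate is often a neural network, whose Fisher information is singular and whose fit is not asymptotically linear. We show that the error reduction then depends on the architecture. Suppose that a wide one-hidden-layer ReLU network with weight decay is added to a correctly specified softmax model. Up to a vanishing remainder, the resulting estimator is no worse than IPS or the parametric surrogate, for every bounded reward and at every weight decay above a threshold. Our finite-sample bound compares it with the best network control variate, although the surrogate never sees a reward. The same comparison holds for the largest error over a finite policy class. With weak weight decay, the estimator attains the semiparametric efficiency bound without any smoothness of the reward. In contrast, for every fixed width of at least two, the asymptotic mean squared error can exceed that of IPS by a factor proportional to the context dimension. With two hidden layers, this can happen however wide the layers are. The mechanism is convexity: a wide shallow fit contracts the sampling noise, whereas a narrow or deep fit can amplify it.

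# 1 Introduction

Off-policy evaluation uses the records of one policy to estimate the value of another. The standard estimator, IPS, divides each reward by the probability of the logged action. Xie, Liu, Liu, Wang, Zhou and Peng [24] proposed Maximum Likelihood Inverse Propensity Scoring (MLIPS), which refits these probabilities to the logged contexts and actions. They proved that refitting reduces the mean squared error in large samples, provided that the model has nonsingular Fisher information. They also recommended neural networks as surrogates, and reported good results from fitting ten ReLU units with weight decay to a linear logging policy. Their theorem does not cover this use, because a network with superfluous units is a singular model [10].

Other work leaves the same gap. The classical results on estimated propensities concern regular models [12, 21]. Su, Mou, Ding and Wainwright [22] showed that logistic surrogates of dimension $d$ retain the reduction when the sample size is large compared with $d^2$, and that a bias correction lowers this requirement to about $d^{3/2}$. Wang and Shah [23] allow arbitrary rewards under a sparse logistic model, using corrected weights. Flexible surrogates are known to be efficient when built from series [13], the highly adaptive lasso [8], or neural sieves [5], under smoothness or approximation conditions on the reward regression. Doubly robust methods with networks fit that regression explicitly [9]. To our knowledge, it has remained open whether a trained network retains the defining property of MLIPS, that one fit is safe for every reward and target policy.

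In this paper we prove that a wide shallow network retains this property, and that narrow and deep networks can lose it by an arbitrarily large factor. The classical argument says that maximum likelihood removes an orthogonal projection of the sampling noise. For a wide shallow network, what remains of the noise is a nonlinear function of it. That function is odd and 1-Lipschitz, which is enough to compare every convex risk with that of IPS in a Gaussian model. We transfer the comparison to the actual likelihood with an error polynomial in an effective dimension. For the negative results, we construct problems in which the fit breaks a symmetry. Noise from many coordinates then moves a single value estimate in a common direction.

Several tools come from earlier work. The convexity of wide shallow networks with weight decay is developed in [1, 3, 18], and the approximation by finitely many units is Maurey's argument [19]. Gaussian concentration for convex least squares is used in [2, 14]. The Lindeberg method for smoothed maxima follows [4, 6], and our Gaussian comparison is a Brownian argument in the style of Maurey and Pisier [20].

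# 2 Off-Policy Evaluation with an Estimated Logging Policy

This section fixes notation and recalls the reduction in regular models.

## 2.1 Inverse Propensity Scoring and Control Variates

We observe $n\ge3$ independent copies $(x_i,a_i,r_i)$ of $(x,a,r)$. The context $x$ lies in the unit ball of $\mathbb R^p$. The action is drawn from a finite set by a positive logging policy $\mu(\cdot\,|\,x)$, and $r\in[0,1]$. For a target policy $\pi$, put

$$G_\pi=\frac{\pi(a\,|\,x)}{\mu(a\,|\,x)}\,r,\qquad V(\pi)=\mathbb E[G_\pi].$$

The IPS estimator $\widetilde V(\pi)$ is the sample mean of $G_\pi$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ under the law of $(x,a,r)$. For vectors they are Euclidean.

Given a function $u(x,a)$, write

$$\bar u(x,a)=u(x,a)-\sum_{a'}\mu(a'\,|\,x)\,u(x,a').$$

Let $\mathcal H$ be the space of square-integrable functions of this form, and let $g_\pi$ be the projection of $G_\pi$ onto $\mathcal H$. Each $\bar u$ is a control variate, and

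$$\sigma_\pi^2(u):=\mathrm{Var}(G_\pi-\bar u)=\sigma_{\rm eff}^2(\pi)+\|g_\pi-\bar u\|^2. \tag{2.1}$$

Here $\sigma^2_{\rm eff}(\pi)=\mathrm{Var}(G_\pi-g_\pi)$ is the semiparametric efficiency bound [11, 17]. IPS has mean squared error $\sigma^2_{\rm IPS}(\pi)/n$, where $\sigma_{\rm IPS}(\pi)=\sigma_\pi(0)$. The doubly robust estimator [7] corresponds to taking $u$ equal to $\pi/\mu$ times a reward model.

## 2.2 Error Reduction in Regular Models

Consider the base model

$$\mu(a\,|\,x;\beta)\propto\mu_0(a\,|\,x)\exp\big(\beta^\top\phi(x,a)\big), \tag{2.2}$$

with a known positive offset $\mu_0$ and known features $\phi$. It includes multinomial logistic regression and conditional random fields. It also includes a known logging policy of any form, by taking $\mu_0=\mu$.

When (2.2) is correct, MLIPS has asymptotic variance

$$\sigma^2_{\rm ML}(\pi)=\min_\beta\sigma^2_\pi(\beta^\top\phi).$$

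The difference $\sigma^2_{\rm IPS}-\sigma^2_{\rm ML}$ is the reduction in Theorem 3.9 of [24], and $\sigma_{\rm eff}\le\sigma_{\rm ML}\le\sigma_{\rm IPS}$.

# 3 Error Reduction via Wide Network Surrogates

We add $k$ hidden units to the logits of the base model:

$$u(x,a)=\beta^\top\phi(x,a)+\sum_{j=1}^k\big(v_j^\top e(a)\big)\,(w_j^\top x)_+,\qquad \mu_u\propto\mu_0\exp(u). \tag{3.1}$$

The vector $e(a)\in\mathbb R^q$ encodes the action and has norm at most one. It may be a one-hot vector or a scaled vector of labels. Biases are represented by a constant coordinate of $x$. Write $|u|=\sum_j\|v_j\|\|w_j\|$, and let $\mathcal U$ be the set of networks (3.1) of all finite widths.

The surrogate $\widehat u$ is any measurably chosen global maximizer of

$$\frac1n\sum_{i=1}^n\log\mu_u(a_i\,|\,x_i)-\frac\lambda2\sum_{j=1}^k\big(\|v_j\|^2+\|w_j\|^2\big). \tag{3.2}$$

Both layers are trained, and $\beta$ is not penalized. We put $\tau=\sqrt n\,\lambda$ and

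$$\widehat V_0(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i\,|\,x_i)}{\mu_{\widehat u}(a_i\,|\,x_i)}\,r_i. \tag{3.3}$$

Our estimator $\widehat V(\pi)$ is the point of $[0,1]$ nearest to $\widehat V_0(\pi)$. If no maximizer exists, it is zero. No sample splitting or bias correction is used.

## 3.1 Theoretical Analysis

We first define the quantity that replaces the parameter count. For a finite-dimensional space $E\subset\mathcal H$ with orthonormal basis $(\psi_j)$, define its leverage by $\mathrm{lev}(E)=\operatorname{ess\,sup}\sum_j\psi_j^2$. It is at least $\dim E$. Let $\mathcal B=\{\overline{\beta^\top\phi}\}$, and let $P_E$ denote orthogonal projection onto $E$.

**Definition 3.1** (Effective Dimension). A *unit* is a function $(I-P_{\mathcal B})\bar u$, where $u=(v^\top e(a))(w^\top x)_+$ and $\|v\|=\|w\|=1$. Put

$$\varepsilon=\min\Big\{1,\ c_0\tau\big/\sqrt{(p+q)\log n}\Big\},$$

where $c_0$ is a small absolute constant. The effective dimension $D$ is the least positive integer such that every unit is within distance $\varepsilon$ of one common space $E$ with $\mathrm{lev}(E)\le D$.

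The effective dimension does not depend on the width. Lemma D.1 bounds it for every context distribution.

**Assumption 3.2** (Bounded Weights and Leverage). The target policies form a finite class $\Pi$, and $\pi/\mu\le B$ for all $\pi\in\Pi$. Also, $\mathrm{lev}(\mathcal B)\le L$ for some $L\ge1$.

**Assumption 3.3** (Approximate Base Model). There is $\beta^*$ such that $|\log\mu(a\,|\,x)-\log\mu(a\,|\,x;\beta^*)|\le\Delta$ for all $x,a$.

The correctly specified case is $\Delta=0$. Nothing is assumed about the reward beyond $r\in[0,1]$. With large absolute constants $C_1$ and $C$, define

$$Q=p+q+B+L+D+\log(n|\Pi|)+\frac1\tau+\sqrt n\,\Delta,\qquad M=C_1\frac{(L+D)\log n+n\Delta^2}{\tau},$$

$$\xi=M\sqrt{B/k}+Q^Cn^{-1/40}. \tag{3.4}$$

**Theorem 3.4** (Mean Squared Error Reduction). Under Assumptions 3.2 and 3.3, for every $\lambda>0$, $k\ge1$ and $\pi\in\Pi$,

$$\Big(n\,\mathbb E\big[(\widehat V(\pi)-V(\pi))^2\big]\Big)^{1/2}\le\inf_{u\in\mathcal U}\Big\{\sigma_\pi(u)+\sqrt n\,\Delta\,\|g_\pi-\bar u\|+\tau|u|\Big\}+\xi. \tag{3.5}$$

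For the next statement, let $Z$ be the centered Gaussian process with $\mathbb E[Z(H)Z(H')]=\mathrm{Cov}(H,H')$.

**Theorem 3.5** (Uniform Error Reduction). Under the same assumptions, for every family $(u_\pi)_{\pi\in\Pi}$ in $\mathcal U$,

$$\sqrt n\,\mathbb E\max_\pi|\widehat V(\pi)-V(\pi)|\le\mathbb E\max_\pi|Z(G_\pi-\bar u_\pi)|+\max_\pi\Big\{\sqrt n\,\Delta\,\|g_\pi-\bar u_\pi\|+\tau|u_\pi|\Big\}+\xi. \tag{3.6}$$

*Proof.* Both theorems are proved in §A. □

To read these bounds, first take $\Delta=0$. Choosing $u$ without hidden units in (3.5) gives $\sigma_{\rm ML}+\xi$, so the network costs nothing at leading order. Other choices show that the surrogate competes with every network control variate, at the price $\tau|u|$. When $\Delta>0$, the misspecification is multiplied by the approximation error of that control variate, as in doubly robust estimation.

Taking $\Delta=0$ and $u_\pi=0$ in (3.6) gives the limiting uniform error of IPS, with constant one, plus $\xi$. The policy that maximizes $\widehat V$ has expected regret at most $2/\sqrt n$ times the right side of (3.6).

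**Corollary 3.6** (Domination and Efficiency). There is an absolute constant $c>0$ with the following property. Fix the context distribution, the logging policy, and a correct base model of finite leverage. Let $n\to\infty$ with

$$\lambda\ge n^{-1/2-c/(p+q)},\qquad k/M^2\to\infty.$$

(i) For fixed $B$, uniformly over reward distributions and policies with $\pi/\mu\le B$,

$$n\,\mathbb E\big[(\widehat V(\pi)-V(\pi))^2\big]\le\sigma^2_{\rm ML}(\pi)+o(1).$$

(ii) Suppose also that $\sqrt n\,\lambda\to0$, that $e(a)$ is one-hot, and that $x$ has a nonzero constant coordinate. Then for every fixed reward distribution and every fixed $\pi$ with $\pi/\mu$ bounded,

$$\sqrt n\,(\widehat V(\pi)-V(\pi))\Rightarrow N(0,\sigma^2_{\rm eff}(\pi)),\qquad n\,\mathbb E\big[(\widehat V(\pi)-V(\pi))^2\big]\to\sigma^2_{\rm eff}(\pi).$$

The width condition holds if $k\ge\sqrt n$. If $\sqrt n\,\lambda$ is bounded below, a sufficiently large power of $\log n$ is enough.

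*Proof.* The proof is in §D. □

Part (i) includes the scale $\lambda\asymp n^{-1/2}$. At this scale the sampling noise decides which hidden units are selected, so the estimator need not have a normal limit.

## 3.2 Practical Considerations

The results suggest keeping the logging model, or the known propensities, as an unpenalized part of the surrogate and adding one wide hidden layer. Excess width is harmless in (3.4), and heavy weight decay returns the guarantee of ordinary MLIPS.

The theory has limits. It concerns a global optimum at a prescribed $\lambda$, so it does not cover local optima or cross-validation. The remainder vanishes only when the base model is correct or nearly so. We have not optimized its exponents, and for regular logistic models the dimension requirement of [22] is better than ours. For unrestricted context distributions, our bound on $D$ is exponential in $p+q$.

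# 4 Error Inflation by Narrow and Deep Surrogates

We now show that the restrictions on the architecture cannot be dropped.

## 4.1 Settings

There are two actions, $a=\pm1$, and the logging policy is uniform. The target always plays $+1$. We take $\mu_0=\mu$, $\phi(x,a)=ax$ and $e(a)=a$. Thus the base model is a correct logistic regression, and importance weights are at most two. We consider two surrogates.

**(a) Narrow.** The network (3.1) with a fixed width $k\ge2$ and $\lambda=\tau n^{-1/2}$.

**(b) Deep.** The network $u=a\{\beta^\top x+v^\top(W_2(W_1x)_+)_+\}$, with penalty $\frac\lambda2(\|v\|^2+\|W_2\|_F^2+\|W_1\|_F^2)$ and $\lambda=\tau n^{-2/3}$. Both widths are at least two and may depend on $n$ in any way.

Here $\tau$ is a constant. In each case, this is the scale at which the penalty and the likelihood have the same order.

## 4.2 Mean Squared Error Inflation

**Theorem 4.1** (Failure of Error Reduction). In each of the cases (a) and (b), there is $c>0$ such that the following holds for infinitely many $p$. There exist a finitely supported context distribution in the unit ball of $\mathbb R^p$, a constant $\tau>0$, and a finite set $\mathcal R$ of binary reward functions for which

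$$\liminf_{n\to\infty}\ \max_{r\in\mathcal R}\ \frac{\mathbb E[(\widehat V-V)^2]}{\mathbb E[(\widetilde V-V)^2]}\ \ge\ c\,p. \tag{4.1}$$

The contexts have a constant coordinate, and the base model has nonsingular Fisher information. The constant $c$ depends only on $k$ in case (a) and is absolute in case (b).

*Proof.* The constructions are given in §E. □

In case (a), keep the same problem and the same weight decay, and let the width grow as in Corollary 3.6. The limiting ratio is then at most one. Width alone therefore separates error reduction from arbitrarily large inflation. The theorem includes the width $k=10$ used in [24], although it concerns designed context distributions and does not describe their datasets.

In the narrow example, the units that fit noise on most contexts also change the logits on a few others. Cancelling those changes would take units that the network cannot spare. In the deep example, the penalty acts as a hard threshold. At a critical weight decay, the network may fit the positive part of the noise and ignore the negative part.

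# 5 Conclusion

Error reduction by an estimated logging policy does not require a regular model. It survives for wide shallow networks because their weight decay induces a convex, symmetric penalty, and with weak regularization it reaches the efficiency bound for every bounded reward. Bounding the width or adding a hidden layer can turn the reduction into a loss proportional to the context dimension.

# A Proof of Theorems 3.4 and 3.5

In §§A–D, $C$ denotes an absolute constant that may change from line to line. We may assume that $n$ exceeds any fixed power of $Q$. Otherwise, after increasing the exponent in (3.4), we have $\xi\ge\sqrt n$ and both theorems are trivial. Note that $M\le Q^C$.

Define

$$Y(H)=\frac1{\sqrt n}\sum_{i=1}^n\big(H(x_i,a_i,r_i)-\mathbb EH\big),\qquad \theta=\sqrt n\ \overline{\log\mu-\log\mu(\cdot\,;\beta^*)},$$

and put $X(H)=Y(H)+\langle\theta,H\rangle$. Then $\theta\in\mathcal H$, $\|\theta\|\le\sqrt n\,\Delta$ and $\|\theta\|_\infty\le2Q$.

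Every unit has norm at most one and supremum norm at most $2+\sqrt L$. Taking $n^{-2}$-nets for $v$ and $w$ gives units $\nu_1,\dots,\nu_J$, closed under negation, with $\log J\le C(p+q)\log n$. Every unit is within $Q^Cn^{-2}$ of one of these in supremum norm. For $c\in\mathbb R_+^J$, write $f_c=\sum_jc_j\nu_j$ and $|c|=\sum_jc_j$.

Let $b^\circ\in\mathcal B$ satisfy $\langle b^\circ,b\rangle=X(b)$ for all $b\in\mathcal B$. Let $f^\circ=f_{c^\circ}$, where

$$c^\circ\in\operatorname*{argmax}_{c\ge0,\ |c|\le M}\Big\{X(f_c)-\tfrac12\|f_c\|^2-\tau|c|\Big\}. \tag{A.1}$$

The function $f^\circ$ is unique, by strict convexity of the squared norm. Put $h^\circ=b^\circ+f^\circ$ and

$$T(H)=X(H)-\langle H,h^\circ\rangle.$$

The functional $T$ is linear in $H$. It vanishes on constants and on $\mathcal B$.

The first lemma reduces the trained network to $T$.

**Lemma A.1.** On an event $\mathcal E$ of probability at least $1-n^{-4}$, a maximizer of (3.2) exists, and

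$$\big|\sqrt n(\widehat V_0(\pi)-V(\pi))-T(G_\pi)\big|\le M\sqrt{B/k}+Q^Cn^{-1/4}\qquad(\pi\in\Pi), \tag{A.2}$$

$$|T(\bar u)|\le(\tau+Q^C/n)\,|u|\qquad(u\in\mathcal U). \tag{A.3}$$

*Proof.* The proof is in §B. □

The second lemma says that $T$ does not amplify noise.

**Lemma A.2.** Let $H_1,\dots,H_m$ have mean zero, be orthogonal to $\mathcal B$, and be bounded by a fixed power of $Q$. Suppose $\log m\le Q$. Then

$$\big(\mathbb E\,T(H_1)^2\big)^{1/2}\le\|H_1\|+\|\theta\|\,\|P_{\mathcal H}H_1\|+Q^Cn^{-1/40},$$

$$\mathbb E\max_l|T(H_l)|\le\mathbb E\max_l|Z(H_l)|+\|\theta\|\max_l\|P_{\mathcal H}H_l\|+Q^Cn^{-1/40}.$$

*Proof.* The proof is in §C. □

*Proof of the theorems.* At $u_\pi=0$, the expressions preceding $\xi$ in (3.5) and (3.6) are at most $Q^C$. It therefore suffices to consider networks with $\tau|u_\pi|\le Q^C$, and hence $|u_\pi|\le Q^C$. Set

$$H_\pi=(I-P_{\mathcal B})\big(G_\pi-V(\pi)-\bar u_\pi\big).$$

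The base part of $u_\pi$ cancels, so $\|H_\pi\|_\infty\le Q^C$. Moreover,

$$T(G_\pi)=T(H_\pi)+T(\bar u_\pi),\qquad\|H_\pi\|\le\sigma_\pi(u_\pi),\qquad\|P_{\mathcal H}H_\pi\|\le\|g_\pi-\bar u_\pi\|.$$

The vector $(Z(G_\pi-\bar u_\pi))_\pi$ equals $(Z(H_\pi))_\pi$ plus an independent centered Gaussian vector. Jensen's inequality gives

$$\mathbb E\max_\pi|Z(H_\pi)|\le\mathbb E\max_\pi|Z(G_\pi-\bar u_\pi)|.$$

On $\mathcal E$, clipping cannot increase the error, so we apply Lemma A.1 and then Lemma A.2. Off $\mathcal E$, the error multiplied by $\sqrt n$ is at most $\sqrt n$, which contributes at most $n^{-3/2}$ to its $L^2$ norm. The triangle inequality proves both theorems. □

# B Proof of Lemma A.1

**Local coordinates.** Rescaling $(v_j,w_j)$ to $(tv_j,w_j/t)$ shows that the penalty in (3.2) can be replaced by $\lambda|u|$. Write

$$h=\sqrt n\ \overline{u-\beta^{*\top}\phi}=b+f.$$

Here $b\in\mathcal B$ is arbitrary, and $f$ is a nonnegative combination of $k$ units. We keep this representation as part of $f$ and denote its total coefficient by $|f|=\sqrt n\,|u|$.

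Let $\mathcal L(h)$ be $n$ times the objective, minus its value at $h=0$. Its penalty is $\tau|f|$. For combinations of any number of units, define

$$\mathcal Q(h)=X(h)-\tfrac12\|h\|^2-\tau|f|,\qquad\varrho(h)=\tfrac14\|b\|^2+\tfrac\tau2|f|.$$

**Concentration.** Let $E$ be the space in Definition 3.1. We define $\mathcal E$ by three groups of bounds. Their constants can be chosen so that the total failure probability is at most $n^{-4}$.

First, Bernstein's inequality gives $|Y(\psi)|\le C\sqrt{\log n}$ for every element of fixed orthonormal bases of $\mathcal B$ and $E$.

Second, each $(I-P_E)\nu_j$ has variance at most $\varepsilon^2$ and is bounded by $Q^C$. Bernstein's inequality, a union bound, and approximation by the net give

$$\sup_{\text{units }\nu}|Y((I-P_E)\nu)|\le C\varepsilon\sqrt{(p+q)\log n}+Q^Cn^{-1/2}\le\tau/2,$$

provided that $c_0$ is small enough. Consequently,

$$|Y(b)|\le C\sqrt{L\log n}\,\|b\|,\qquad|Y(f)|\le C\sqrt{D\log n}\,\|f\|+\tfrac\tau2|f|. \tag{B.1}$$

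Third, let $h_1,h_2$ range over $\theta$, the basis of $\mathcal B$, and the net. Hoeffding's inequality shows that the sample means of $\mathbb E[h_1h_2\,|\,x]$ and $G_\pi h_1$ are all within $Q^Cn^{-1/2}$ of their expectations. Approximation extends this to all units.

**Expansion.** Put $S=\tau M/4$. Since $b\perp f$, (B.1) and a sufficiently large $C_1$ give

$$\mathcal Q(h)\le S-2-\varrho(h)\qquad\text{for all }h. \tag{B.2}$$

Suppose $\varrho(h)\le S$, and put $h'=h-\theta$. Then $\|h'\|_\infty\le Q^C$, and

$$\frac{\mu_u(a\,|\,x)}{\mu(a\,|\,x)}=\frac{\exp(h'(x,a)/\sqrt n)}{\mathbb E[\exp(h'/\sqrt n)\,|\,x]}.$$

Because $\mathbb E[h'\,|\,x]=0$, Taylor's theorem yields

$$\log\frac{\mu_u}{\mu}=\frac{h'}{\sqrt n}-\frac{\mathbb E[h'^2\,|\,x]}{2n}+O(Q^Cn^{-3/2}),\qquad\frac\mu{\mu_u}=1-\frac{h'}{\sqrt n}+O(Q^C/n).$$

The function $h'$ is a combination of $\theta$, basis elements and units, with total absolute coefficient at most $Q^C$. The third group of concentration bounds therefore applies. For some $\epsilon\le Q^Cn^{-1/2}\le1$, uniformly over $\varrho(h)\le S$,

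$$|\mathcal L(h)-\mathcal Q(h)|\le\epsilon,\qquad\big|\sqrt n(\widehat V_h(\pi)-V(\pi))-X(G_\pi)+\langle G_\pi,h\rangle\big|\le\epsilon. \tag{B.3}$$

Here $\widehat V_h$ is (3.3) computed with the surrogate corresponding to $h$.

**Localization.** The function $t\mapsto\mathcal L(th)$ is concave and vanishes at zero. Suppose that $\mathcal L(h)\ge0$ and $\varrho(h)>S$. Then some $t\in(0,1)$ has $\mathcal L(th)\ge0$ and $\varrho(th)=S$. This contradicts (B.2) and (B.3). By compactness, a width-$k$ maximizer $\widehat h$ exists, and every maximizer satisfies $\varrho(\widehat h)\le S$.

Since $\mathcal Q(h^\circ)\ge0$, (B.2) also gives $\varrho(h^\circ)\le S$. In particular, $|c^\circ|\le M/2$.

**Finite width.** If $c^\circ\ne0$, draw $k$ units independently with probabilities $c_j^\circ/|c^\circ|$, and give each the coefficient $|c^\circ|/k$. The resulting $f$ has mean $f^\circ$ and total coefficient $|c^\circ|$. It also satisfies $\mathbb E\|f-f^\circ\|^2\le M^2/(4k)$, where the expectation is over these draws. Hence some realization has

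$$\mathcal Q(b^\circ+f)\ge\mathcal Q(h^\circ)-M^2/(8k).$$

If $c^\circ=0$, take $f=0$. By (B.3),

$$\mathcal Q(\widehat h)\ge\mathcal Q(h^\circ)-M^2/(8k)-2\epsilon.$$

On the other hand, first-order optimality of $h^\circ$ gives

$$\mathcal Q(h)\le\mathcal Q(h^\circ)-\tfrac12\|h-h^\circ\|^2$$

for every $h=b+f_c$ with $|c|\le M$. Rounding the units of $\widehat h$ to the net changes both $\widehat h$ and $\mathcal Q(\widehat h)$ by at most $Q^C/n$. Thus

$$\|\widehat h-h^\circ\|\le M/\sqrt k+Q^Cn^{-1/4}.$$

Since $\|G_\pi\|^2\le B$, the second bound in (B.3) proves (A.2).

Finally, the constraint $|c|\le M$ is inactive at $c^\circ$. Increasing $c_j$ gives $T(\nu_j)\le\tau$, and symmetry of the net gives $|T(\nu_j)|\le\tau$. Rounding extends this to every unit, with an additional error $Q^C/n$. Each $\bar u$ is an element of $\mathcal B$ plus a combination of units with total coefficient $|u|$. This proves (A.3). □

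# C Proof of Lemma A.2

We first treat Gaussian noise. The following standard comparison is included for completeness.

**Lemma C.1.** Let $z$ be a standard Gaussian vector in a Euclidean space, and let $F$ be a 1-Lipschitz map of that space into itself. For every nonnegative convex function $\Psi$,

$$\mathbb E\,\Psi\big(F(z)-\mathbb EF(z)\big)\le\mathbb E\,\Psi(z).$$

*Proof.* Let $W,W'$ be independent standard Brownian motions. Itô's formula applied to the heat extension of $F$ gives

$$F(W_1)-\mathbb EF(W_1)=\int_0^1A_t\,dW_t,$$

where $A_t$ is adapted to $W$ and has operator norm at most one. Add $\int_0^1(I-A_tA_t^\top)^{1/2}dW_t'$. The sum is standard Gaussian by Lévy's characterization. The added integral has conditional mean zero given $W$, so Jensen's inequality applies. □

**Gaussian noise.** The vector $(T(H_l))_l$ is a function of

$$y=\big((X(\nu_j))_{j\le J},\ (X(H_l))_{l\le m}\big).$$

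Explicitly, $T_l(y)=y_{J+l}-\langle H_l,f(y)\rangle$, where $f(y)$ solves (A.1) with $X(f_c)$ replaced by $\sum_jc_jy_j$. This defines $T_l$ for every $y\in\mathbb R^{J+m}$.

Let $z$ be standard Gaussian in the span of $\theta$, the $\nu_j$ and the $H_l$. Define $y^{\rm G}$ by replacing $X(H)$ with $\langle H,z+\theta\rangle$. It has the same mean and covariance as $y$. Put

$$K(f)=\min\{\tau|c|:c\ge0,\ |c|\le M,\ f_c=f\},$$

with value $+\infty$ when the set is empty. This function is closed, convex and even. Define

$$R(t)=t-\operatorname*{argmin}_f\big\{\tfrac12\|t-f\|^2+K(f)\big\}.$$

The residual of a proximal map is 1-Lipschitz [16], and $R$ is odd because $K$ is even. We have $T_l(y^{\rm G})=\langle H_l,R(z+\theta)\rangle$.

Oddness gives $\mathbb ER(z)=0$, so $\|\mathbb ER(z+\theta)\|\le\|\theta\|$. This mean lies in $\mathcal H$, because it equals $\theta-\mathbb Ef(y^{\rm G})$. Lemma C.1 and the triangle inequality now prove both assertions of Lemma A.2 for $y^{\rm G}$, without remainder terms.

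**Smoothing.** The functions $T_l$ are not smooth, so we express them through optimal values. For a function $H$, put

$$\Phi(y;H)=\max_{c\ge0,\ |c|\le M}\Big\{\sum_jc_jy_j+\langle H,f_c\rangle-\tfrac12\|f_c\|^2-\tau|c|\Big\}.$$

For $0<\delta\le1$,

$$0\le\frac{\Phi(y;\delta H_l)-\Phi(y;0)}\delta-\langle H_l,f(y)\rangle\le\frac\delta2\|H_l\|^2. \tag{C.1}$$

The lower bound follows by inserting the unperturbed maximizer. For the upper bound, the unperturbed objective at $c$ is at most $\Phi(y;0)-\frac12\|f_c-f(y)\|^2$. Add $\delta\langle H_l,f_c\rangle$ and complete the square.

Let $\kappa=\lceil\delta^{-2}\rceil$, and restrict the coordinates of $c$ to multiples of $M/\kappa$. There are at most $(J+1)^\kappa$ such feasible vectors. The restriction lowers $\Phi$ by at most $M^2/(2\kappa)$, for every $y$ and $H$. To see this, make $\kappa$ independent draws, selecting index $j$ with probability $c_j/M$ and nothing otherwise. Multiply the counts by $M/\kappa$. The result has mean $c$, and the corresponding function has variance at most $M^2/\kappa$.

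Replace the remaining finite maximum by $\eta\log\sum\exp(\,\cdot\,/\eta)$, with $\eta=\delta^4$. Call the result $\Phi_\delta$. This step changes the value by at most $\eta\kappa\log(J+1)$, so $|\Phi_\delta-\Phi|\le Q^C\delta^2$. Define

$$T_l^\delta(y)=y_{J+l}-\frac{\Phi_\delta(y;\delta H_l)-\Phi_\delta(y;0)}\delta.$$

By (C.1), $|T_l^\delta-T_l|\le Q^C\delta$ everywhere.

The $j$th derivative of $\Phi_\delta$ in a direction $t$ is $\eta^{1-j}$ times the $j$th cumulant of a variable bounded by $M\|t\|_\infty$. Therefore

$$|\partial_t^jT_l^\delta|\le Q^C\delta^{3-4j}\|t\|_\infty^j,\qquad j=1,2,3. \tag{C.2}$$

**Replacing the noise.** Let $\Psi$ be either

$$\Psi(s)=s_1^2\qquad\text{or}\qquad\Psi(s)=\delta\log\sum_l\big(e^{s_l/\delta}+e^{-s_l/\delta}\big).$$

The second function is within $\delta\log(2m)$ of $\|s\|_\infty$. Since $|T_l^\delta(y)|\le\|y\|_\infty+Q^C$, the chain rule and (C.2) give, in both cases,

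$$\big|\partial_t^3(\Psi\circ T^\delta)(y)\big|\le Q^C\delta^{-9}(1+\|y\|_\infty)\|t\|_\infty^3.$$

The observed vector $y$ is its mean plus $n^{-1/2}$ times a sum of $n$ independent centered vectors, with coordinates bounded by $Q^C$. Replace these vectors one at a time by Gaussians with the same covariance. At each replacement, the terms of order at most two in Taylor's formula have equal expectations.

All coordinates of the summands and of the normalized partial sums are sub-Gaussian with parameter $Q^C$. Since $\log(J+m)\le Q^C$, every fixed moment of their supremum norms is at most $Q^C$. Each replacement therefore changes the expectation by at most $Q^C\delta^{-9}n^{-3/2}$. Summing and undoing the smoothing gives

$$\big|\mathbb E\Psi(T(y))-\mathbb E\Psi(T(y^{\rm G}))\big|\le Q^C\big(\delta+\delta^{-9}n^{-1/2}\big).$$

Choose $\delta=n^{-1/20}$ and use the Gaussian bounds. Taking a square root in the first case gives the remainder $Q^Cn^{-1/40}$. □

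# D Application to a Fixed Logging Problem

**Lemma D.1.** For every context distribution, $D\le L\,(C/\varepsilon)^{p+q+2}$.

*Proof.* Choose units $\nu_1,\dots,\nu_N$ that form an $\varepsilon/2$-net in $L^2$, with $N\le(C/\varepsilon)^{p+q}$. Let $(\gamma_i,\psi_i)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\Gamma=\sum_j\nu_j\otimes\nu_j$. Let $E$ be spanned by those with $\gamma_i\ge\varepsilon^2/4$.

If $h\perp E$ and $\|h\|=1$, then $\langle h,\nu_j\rangle^2\le\langle h,\Gamma h\rangle\le\varepsilon^2/4$. Hence every unit is within $\varepsilon$ of $E$. Also, almost everywhere,

$$\sum_i\gamma_i\psi_i^2=\sum_j\nu_j^2\le N(2+\sqrt L)^2.$$

Thus $\mathrm{lev}(E)\le36NL/\varepsilon^2$. □

*Proof of Corollary 3.6.* Take $\Pi=\{\pi\}$. Since $p+q\ge2$, Lemma D.1 gives $Q=O(n^{3c})$ and $M=O(n^{4c})$. For sufficiently small absolute $c$, we have $\xi\to0$ and $M^2=o(\sqrt n)$. If $\tau$ is bounded below, $M$ is bounded by a power of $\log n$. These bounds are uniform in the reward and the target. Taking $u$ without hidden units in (3.5) proves (i).

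For (ii), put $\psi=G_\pi-V(\pi)-g_\pi$. Since $\psi\perp\mathcal H$ and $\theta=0$,

$$T(G_\pi)=Y(\psi)+T(g_\pi).$$

Fix $u\in\mathcal U$. Apply (A.3), and apply Lemma A.2 to $(I-P_{\mathcal B})(g_\pi-\bar u)$. As $\tau\to0$, these give

$$\limsup_n\big(\mathbb E[T(g_\pi)^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le\|g_\pi-\bar u\|.$$

ReLU networks with biases are dense in the continuous functions on a compact set [15], and hence in $L^2$ of any distribution on that set. Applying this to each action makes the right side arbitrarily small.

By (A.2), $\sqrt n(\widehat V_0-V)=Y(\psi)+o_{\mathbb P}(1)$. Clipping does not change this when $0<V<1$. When $V\in\{0,1\}$, we have $\psi=0$, and the same conclusion holds. The central limit theorem gives the normal limit. Theorem 3.4 and Fatou's lemma give convergence of the mean squared error. □

# E Proof of Theorem 4.1

## E.1 Reduction to Gaussian Least Squares

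Take finitely many pairwise nonparallel vectors $\zeta$ that span $\mathbb R^p$. Suppose that one fixed coordinate, denoted $\zeta_*$, is positive for all of them. Associate with $\zeta$ the context $x=\kappa\zeta/\zeta_*$ and the probability $m_\zeta\propto\zeta_*^2$, where $\kappa>0$ is small enough that $\|x\|\le1$. The contexts have a constant coordinate, and $\sqrt{m_\zeta}\,x=\kappa'\zeta$ for one constant $\kappa'$.

Both architectures are positively homogeneous in their input. Write the logits as

$$u(x,a)=\frac{a\,F(x)}{\kappa'\sqrt n}.$$

Then $F$ is a network of the same architecture. With the stated choices of $\lambda$, the total penalty $\mathrm{pen}(F)$ is a constant multiple of the sum of squared weights of $F$. We can give this constant any positive value by choosing $\tau$.

The variables $(nm_\zeta)^{-1/2}\sum_ia_i\mathbf 1\{x_i=x\}$ converge jointly to independent standard Gaussians $z_\zeta$. Use a coupling under which they converge in probability. The log-likelihood ratio is concave in $(F(\zeta))_\zeta$. By Taylor's theorem, it converges uniformly on bounded sets, in probability, to $\sum_\zeta(z_\zeta F(\zeta)-F(\zeta)^2/2)$.

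A maximizer $\widehat F$ exists once both actions have occurred at every context. Its log-likelihood ratio is nonnegative, so concavity shows that its fitted values are bounded in probability. It follows that $\widehat F$ minimizes

$$\mathcal J(F)=\tfrac12\sum_\zeta(z_\zeta-F(\zeta))^2+\mathrm{pen}(F) \tag{E.1}$$

up to $o_{\mathbb P}(1)$.

For a nonempty proper set $A$ of contexts, take $r=\mathbf 1\{x\in A\}$. Then $G=(1+a)\mathbf 1_A$ and $0<\sigma^2_{\rm IPS}\le2m(A)$. Define

$$\Lambda_A(F)=\sum_{\zeta\in A}\sqrt{m_\zeta/m(A)}\,F(\zeta).$$

Expanding the inverse propensities gives

$$\sqrt n(\widehat V-V)=Y(G)-\sqrt{m(A)}\,\Lambda_A(\widehat F)+o_{\mathbb P}(1). \tag{E.2}$$

It suffices to find a list of sets $A$, of length bounded independently of $p$, with the following property:

> With probability bounded below, every $F$ within one of the minimum of (E.1) satisfies $\max_A|\Lambda_A(F)|\ge c\sqrt p$.

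Indeed, Chebyshev's inequality bounds all the variables $|Y(G)|/\sigma_{\rm IPS}$ by a constant, outside an event of half that probability. Squaring (E.2) and summing the normalized errors over the list then proves (4.1) for large $p$.

## E.2 Narrow Networks

Fix $k\ge2$ and put $T=2k+1$. Let $s_t\in\mathbb R^2$ be the unit vector at angle $\pi(t-\frac12)/T$, for $t\le T$. For a tuple $\omega=(\omega_j)$ in $\mathbb R^2$, define

$$H_\omega(s)=\sum_j|\omega_j^\top s|,\qquad\mathcal A(\omega)=\sum_t\Gamma(H_\omega(s_t))+\tfrac12\sum_j\|\omega_j\|,$$

where $\Gamma(h)=\frac12\mathbb E(|z|-h)_+^2$ and $z\sim N(0,1)$. The function $\Gamma$ is strictly convex on $[0,\infty)$. Let $\mathcal A_k$ be the minimum over $k$-tuples.

**Step 1: every available unit is useful.** We claim that $\mathcal A_{k-1}>\mathcal A_k$. Otherwise, a $(k-1)$-tuple $\omega$ attains $\mathcal A_k$. Put $\gamma_t=-\Gamma'(H_\omega(s_t))$. Appending a small vector, and rescaling $\omega$, give respectively

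$$\sum_t\gamma_t|v^\top s_t|\le\tfrac12\|v\|\quad(v\in\mathbb R^2),\qquad\sum_t\gamma_tH_\omega(s_t)=\tfrac12\sum_j\|\omega_j\|. \tag{E.3}$$

These relations and strict convexity imply $\mathcal A(\omega')\ge\mathcal A(\omega)$ for every tuple $\omega'$, with strict inequality unless $H_{\omega'}(s_t)=H_\omega(s_t)$ for all $t$.

Rotation by $\pi/T$ preserves $\mathcal A$ and permutes these values cyclically. Hence $H_\omega(s_t)$ is constant in $t$. The constant is nonzero, because $-\Gamma'(0)=\sqrt{2/\pi}>1/2$ would violate (E.3) at $v=s_1$.

The upper half-plane splits into at most $k$ sectors on each of which $H_\omega$ is linear. One sector contains three of the $s_t$. A linear function cannot take the same nonzero value at three points of a circle. This proves the claim.

**Step 2: useful units cannot cancel.** Consider functions

$$F_0(s)=\beta_0^\top s+\sum_{j\le k}\iota_j|\omega_j^\top s|,\qquad\iota_j=\pm1.$$

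There are $\delta\in(0,1)$ and a finite subset $\mathcal W$ of the open upper half-circle, containing at least two points, such that

$$\max_{s\in\mathcal W}|F_0(s)|\le\delta\quad\Longrightarrow\quad\mathcal A(\omega)\ge\mathcal A_k+\delta. \tag{E.4}$$

Suppose not. Take counterexamples with $\delta\to0$ and with $\mathcal W$ increasing to a dense set. The bound on $\mathcal A$ bounds $\omega$, and two fixed points of $\mathcal W$ then bound $\beta_0$. A subsequential limit has $\mathcal A(\omega)=\mathcal A_k$ and $F_0=0$ on the upper half-plane.

By Step 1, none of its $\omega_j$ is zero and no two are parallel, since parallel vectors can be merged without changing $\mathcal A$. As $k\ge2$, at least one of the lines $\omega_j^\perp$ meets the open upper half-plane. The kink of $F_0$ on that line is not cancelled, which is a contradiction.

Fix a minimizer $\omega^*$ of $\mathcal A$ over $k$-tuples. Choose $\alpha>0$ with $\alpha\sum_{s\in\mathcal W}H_{\omega^*}(s)^2\le\delta$. All choices so far depend only on $k$.

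**Step 3: the contexts.** Let $p=2+TN$, and let $e_{ti}$ be the standard basis of $\mathbb R^{TN}$. Use the vectors

$$\sqrt5\,(s_t,Ne_{ti}),\qquad\sqrt5\,(s_t,2Ne_{ti})\qquad(t\le T,\ i\le N),$$

together with $\sqrt{\alpha N}\,(s,0)$ for $s\in\mathcal W$. Their second coordinates are positive.

Since $t_+=(t+|t|)/2$ and the linear part is free, we can write

$$F(\zeta)=\beta^\top\zeta+\sum_j\iota_j|w_j^\top\zeta|.$$

Choose $\tau$ so that, after balancing the two layers, $\mathrm{pen}(F)=\frac N2\sum_j\|w_j\|$. Let $\beta_0$ and $\omega_j$ be the first two coordinates of $\beta$ and $w_j$. Then $F(s,0)=F_0(s)$.

For each $(t,i)$, rotate the two observations to the directions $(1,2)/\sqrt5$ and $(2,-1)/\sqrt5$. The coefficient $\beta_{ti}$ fits the first rotated observation exactly and affects nothing else. Call the second observation $z_{ti}$. Its fitted value is

$$\beta_0^\top s_t+\sum_j\iota_j\big(2|b_j+o_j|-|b_j+2o_j|\big),\qquad b_j=\omega_j^\top s_t,\quad o_j=Nw_{j,ti}.$$

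Each expression in parentheses lies in $[-|b_j|,|b_j|]$. It takes every value in this interval as $o_j$ moves from $0$ to $-b_j$. Therefore

$$\frac{\mathcal J(F)}N\ge\frac1{2N}\sum_{t,i}\big(|z_{ti}-\beta_0^\top s_t|-H_\omega(s_t)\big)_+^2+\tfrac12\sum_j\|\omega_j\|. \tag{E.5}$$

Let $N\to\infty$, and suppose that $\max_{\mathcal W}|F_0|\le\delta$. If $\sum_j\|\omega_j\|>2\mathcal A_k+2$, the right side of (E.5) exceeds $\mathcal A_k+\delta$. Otherwise $(\beta_0,\omega)$ lies in a fixed compact set, on which the uniform law of large numbers applies. The function $b\mapsto\mathbb E(|z-b|-h)_+^2$ is convex and even, so it is minimized at zero. Using (E.4), we obtain, uniformly over these networks,

$$\mathcal J(F)/N\ge\mathcal A_k+\delta-o_{\mathbb P}(1).$$

For comparison, take $\omega=\omega^*$, $\beta_0=0$ and $\iota_j=1$. Choose the remaining weights so that the fit to $z_{ti}$ is its projection onto $[-H_{\omega^*}(s_t),H_{\omega^*}(s_t)]$. This is possible with $|o_j|\le\|\omega_j^*\|$, so $\|w_j\|\le\|\omega_j^*\|\sqrt{1+T/N}$. By the choice of $\alpha$, this network has

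$$\mathcal J(F)/N\le\mathcal A_k+\delta/2+o_{\mathbb P}(1).$$

With probability tending to one, every network within one of the minimum thus satisfies

$$\max_{s\in\mathcal W}\big|F\big(\sqrt{\alpha N}(s,0)\big)\big|>\delta\sqrt{\alpha N}.$$

The criterion of §E.1 holds with these $|\mathcal W|$ singleton sets. This proves case (a).

## E.3 Deep Networks

Let $p=N+1$. Use the vectors $(1,0)$ and $(\epsilon,\pm\sqrt2e_i)$ for $i\le N$, and let $A$ consist of the last $2N$ vectors. We first analyze (E.1) at $\epsilon=0$.

The linear part fits the observation at $(1,0)$ and the difference within every pair. The remaining observations form a standard Gaussian vector $z\in\mathbb R^N$. Their fitted values are

$$y_i=f(0,e_i)+f(0,-e_i),\qquad f(\zeta)=v^\top(W_2(W_1\zeta)_+)_+.$$

Also, $\Lambda_A(F)=N^{-1/2}\sum_iy_i$. Write $y=y_+-y_-$ for the positive and negative parts.

Split the second-layer units according to the sign of their output weights, obtaining $v^\pm$ and $W_2^\pm$. With entrywise absolute values,

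$$y_i\le|v^+|^\top|W_2^+|\,|W_1(0,e_i)|.$$

Hence $\|y_+\|\le\|v^+\|\|W_2^+\|_F\|W_1^+\|_F$, where $W_1^+$ contains the columns with $y_i>0$. The corresponding inequality for $y_-$ uses disjoint weights. The arithmetic–geometric mean inequality gives

$$\|v\|^2+\|W_2\|_F^2+\|W_1\|_F^2\ge3\big(\|y_+\|^{2/3}+\|y_-\|^{2/3}\big).$$

For every $y$, equality is attained by two paths whose first-layer weights are proportional to $y_+$ and $y_-$. Thus, for any widths of at least two, the problem reduces to maximizing

$$\langle z,y\rangle-\tfrac12\|y\|^2-t\big(\|y_+\|^{2/3}+\|y_-\|^{2/3}\big), \tag{E.6}$$

where we may choose $t>0$.

Put $r_0=\sqrt{N/2}$, $h_0=r_0/2$ and $t=\frac32h_0^{4/3}$. Define $\varphi_r(h)=rh-h^2/2-th^{2/3}$. The weighted arithmetic–geometric mean inequality shows that $\varphi_{r_0}\le0$ on $[0,\infty)$, with equality at $h_0$. Expression (E.6) is at most

$$\varphi_{\|z_+\|}(\|y_+\|)+\varphi_{\|z_-\|}(\|y_-\|)-\big(\|z_+\|\|y_+\|-\langle z_+,y_+\rangle\big). \tag{E.7}$$

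The pair $(\|z_+\|-r_0,\ \|z_-\|-r_0)$ has a nondegenerate Gaussian limit. Together with the law of large numbers, this shows that the event

$$r_0+1\le\|z_+\|\le r_0+2,\qquad\|z_-\|\le r_0-1,\qquad\sum_i(z_i)_+\ge N/3$$

has probability bounded below for large $N$.

On this event, $\varphi_{\|z_-\|}(h)\le-h$ and $\varphi_{\|z_+\|}(h)\le2h$. The maximum of (E.6) equals $\max_h\varphi_{\|z_+\|}(h)$, which is at least $h_0$. By (E.7), every $y$ within two of the maximum satisfies

$$\|y_-\|\le2,\qquad\|y_+\|\ge h_0/2-1,\qquad\|z_+\|\|y_+\|-\langle z_+,y_+\rangle\le2.$$

The unit vectors along $y_+$ and $z_+$ therefore differ by $O(N^{-1/2})$. It follows that $\sum_iy_i\ge cN$ and $\Lambda_A(F)\ge c\sqrt N$.

It remains to take $\epsilon>0$. Fix $N$, and restrict the full Gaussian vector to a bounded set that retains half the probability of the event above. Any network with $\mathcal J(F)\le\mathcal J(0)+2$ then has bounded weights and fitted values, and hence bounded $\beta$. These bounds are uniform in the widths and in $\epsilon\in[0,1]$. Moving between $\epsilon$ and zero changes its fitted values and objective by $O(\epsilon)$.

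For sufficiently small $\epsilon>0$, every network within one of the minimum is consequently within two of the minimum at $\epsilon=0$. It still satisfies $\Lambda_A(F)\ge c\sqrt N$, with a smaller absolute $c$. The criterion of §E.1 proves case (b). □
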